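# Information Loss in Block Disentanglement: How Much State Can the Nuisance Coordinates Hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based causal representation learning (CRL) recovers a block of intervened variables with an autoencoder whose score differences vanish outside designated *active* coordinates. The remaining *nuisance* coordinates are left free. We ask how much of the intervened state they can hide when the loss is exactly zero, and we answer this for bounded latent variables. Suppose that $m$ of $n$ variables are intervened on, the bottleneck has $d_b\ge n$ coordinates, and the autoencoder has distortion at most $L$. For smooth networks, the worst-case conditional entropy of the block given the active code is $\min\{m-1,\,2d_b-n-m\}\log L+O(1)$, however many environments are available. For Lipschitz networks with $d_b>n$, there is a sharp transition at $L=\sqrt2$: below it nothing is lost, and above it $\min\{m,d_b-n\}$ whole dimensions can be lost. Finally, imposing the penalty on a box around the codes restores identifiability with unknown $n$, given either a decoder that outputs valid observations or one additional, randomly chosen environment.

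## 1 Introduction

A camera records a robot arm as pixels, while control requires a few joint angles. CRL aims to recover such variables without labels, using the changes that interventions induce in the distribution of the images. Score-based methods read these changes from differences of log-density gradients (Varıcı et al., 2025).

Acartürk et al. (2026) extend this approach to soft, unpaired, multi-node interventions, with the whole intervened block as the target. They train an autoencoder, designate $m$ code coordinates as active, and penalize score differences in the others. The active coordinates serve as the state estimate. The nuisance coordinates may store anything that helps reconstruction.

**Local-to-global gap.** The penalty constrains derivatives, so it cannot detect information that is locally constant. Let $z\in[0,1]^3$, intervene on $(z_1,z_2)$, and take the code

$$\big(e^{z_2}\cos 2\pi Mz_1,\ \ e^{z_2}\sin 2\pi Mz_1,\ \ z_3+4Mz_1\big).\tag{1}$$

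The two active coordinates wind $M$ times around an annulus. To recover $z_1$, a decoder needs only an integer from the third coordinate, namely the number of completed turns. Reconstruction is perfect and the penalty is zero. Yet $M$ distinct states share each active code.

This raises our question: *at zero loss, how much of the intervened state can the nuisance coordinates hide?* Acartürk et al. leave the theory of oversized bottlenecks open, and (1) shows that the question arises even when the bottleneck has the correct size. Our answer has two parts.

- **Exact limits.** We determine the worst-case hidden information, with matching upper and lower bounds, for smooth and for Lipschitz networks (Theorems 1 and 2). Adding environments does not change these bounds.
- **Restoring identifiability.** We modify the objective so that it recovers the block for every $d_b\ge n$, with no smoothness or distortion bound on the networks (Theorem 3).

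## 2 Preliminaries

**Latent causal model.** The latent vector $Z$ lies in $\mathcal Z=[0,1]^n$, as for joints with mechanical limits. Its density $p$ factorizes over a directed acyclic graph, with mechanisms that are smooth and positive on $\mathcal Z$. We observe $X=f(Z)\in\mathbb R^d$, where $f$ is a smooth embedding of a neighborhood of $\mathcal Z$. Probabilities refer to $p$.

**Interventions.** Environments $q^{(1)},\dots,q^{(K)}$ replace some mechanisms by other smooth positive ones. The union $\mathcal I$ of their targets has size $m\ge1$. Write $z=(u,w)$ with $u=z_{\mathcal I}\in Q=[0,1]^m$, and let $U=Z_{\mathcal I}$. We keep both hypotheses of Acartürk et al.

- *Ancestral closure:* $\mathcal I$ contains the parents of its nodes. Hence $\ell=(\log q^{(k)}/p)_{k\le K}$ is a function of $u$ alone.
- *Collective rank diversity:* the Jacobian $J_\ell(u)$ has rank $m$ almost everywhere.

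The latent and observed score differences are

$$D(z)=\begin{bmatrix}J_\ell(u)^\top\\0\end{bmatrix},\qquad D_X(f(z))=[J_f(z)^\dagger]^\top D(z).\tag{2}$$

**Block objective.** Let $h:\mathbb R^d\to\mathbb R^{d_b}$ be an encoder and $g$ a decoder, with $d_b\ge n$. Write codes as $(a,b)$, where $a\in\mathbb R^m$ is active and $b$ is nuisance. Let $\hat Z=h(X)$, and let $A$ be its active part. With positive weights $\lambda,\lambda_s$, the loss of Acartürk et al. is

$$\mathcal L_{\rm blk}=\mathbb E|g(\hat Z)-X|^2+\lambda\Big\|\big[\mathbb E|J_g(\hat Z)^\top D_X(X)|\big]_{b,:}\Big\|_F^2+\lambda_s\big(\mathbb E|\hat Z|-1\big)^2,\tag{3}$$

where the absolute value in the middle term is entrywise.

**Definition 1 (Exact pairs).** A *pair* consists of Lipschitz maps $h,g$ such that $g$ is almost surely differentiable at $\hat Z$. It is *smooth* if both maps are smooth. It is *exact* if the first two terms of (3) vanish.

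Rescaling the code makes the third term vanish too. Thus the exact pairs are, up to scale, the global minimizers of (3).

**Definition 2 (Distortion).** For an exact pair, let $\tau=h\circ f$ on $\mathcal Z$ and $G(z)=J_f(z)^\dagger J_g(\tau(z))$. Let $\Gamma$ be the least constant such that $|z-z'|\le\Gamma|\tau(z)-\tau(z')|$ for all $z,z'$ and $\|G\|\le\Gamma$ almost everywhere. The *distortion* is $\Gamma\operatorname{Lip}(\tau)$.

This is the encoder gain times the decoder gain, in latent units. It is scale invariant, and the true inverse of $f$ attains its minimum value $1$. It is at most $\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})\operatorname{Lip}(h)\operatorname{Lip}(g)$.

**Hidden information.** We measure what is hidden by $H(U\mid A)$, the expected Shannon entropy of the conditional law of $U$ given $A$. It is infinite if that law is not discrete. We also use the active predictability of Acartürk et al., evaluated at the best possible regressor:

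$$R^2=1-\frac{\mathbb E|U-\mathbb E[U\mid A]|^2}{\mathbb E|U-\mathbb EU|^2}.$$

## 3 Exact Limits: What Zero Loss Leaves Undetermined

We first record what the loss does guarantee. Nuisance variables never enter the active code.

**Proposition 1 (Local disentanglement; cf. Appendix B.1).** *For every exact pair, $A=\phi(U)$ for a Lipschitz map $\phi:Q\to\mathbb R^m$. If the pair is smooth, or if $d_b=n$, then $\phi$ is a local homeomorphism on the interior of $Q$.*

It remains to determine how far $\phi$ can be from injective.

**Theorem 1 (Hidden information at zero loss; cf. Appendices B.2 and B.3).** *Let*

$$\omega=\min\{\,m-1,\ 2d_b-n-m\,\}.$$

*There is a constant $C$, depending only on $p$, $n$ and $d_b$, such that for every $L\ge1$,*

$$\omega\log L-C\ \le\ \sup H(U\mid A)\ \le\ \omega\log L+C,\tag{4}$$

*where the supremum is over smooth exact pairs of distortion at most $L$. If $d_b=n$, the same holds for the supremum over all exact pairs of distortion at most $L$.*

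*If $\omega=0$, every smooth exact pair has $H(U\mid A)=0$. If $\omega\ge1$, the infimum of $R^2$ over all smooth exact pairs is $0$.*

The two terms in $\omega$ have different origins.

- The term $m-1$ is topological. Each sheet of $\phi$ must reach the boundary of $Q$, which has dimension $m-1$.
- The term $2d_b-n-m=(n-m)+2(d_b-n)$ measures storage. Each true nuisance dimension can hide $\log L$ nats, and each spare coordinate can hide $2\log L$.

The pairs attaining the lower bound are exact for every family of interventions on $\mathcal I$. The law (4) also holds for large $L$ with $\operatorname{Lip}(h)\operatorname{Lip}(g)$ in place of the distortion, if $C$ may depend on $f$.

The exponent also quantifies the cost of giving up atomic interventions.

**Corollary 1 (Finer blocks; cf. Appendix B.4).** *Partition $\mathcal I$ into $c$ groups. Suppose each group has a family of log-density ratios that depend only on that group and have full rank almost everywhere. Suppose the penalty confines each family to its own active coordinates, one per variable in the group. Then (4) holds for smooth exact pairs with $\omega=\min\{m-c,\ 2d_b-n-m\}$.*

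Paired atomic hard interventions give $c=m$ and exponent zero. A single block gives the largest exponent.

Networks with ReLU activations can fold as well as wind, and this changes the answer when $d_b>n$. Let $[U]_M$ be the cell containing $U$ in the grid of side $1/M$.

**Theorem 2 (Sharp distortion threshold; cf. Appendix B.5).**

1. *For every $d_b\ge n$, an exact pair of distortion less than $\sqrt2$ has bi-Lipschitz $\phi$. Hence $H(U\mid A)=0$ and $R^2=1$.*
2. *Let $d_b>n$ and fix $L>\sqrt2$. Over exact pairs of distortion at most $L$,*
$$\sup H([U]_M\mid A)=\min\{m,\ d_b-n\}\log M+O(1)\qquad(M\to\infty).$$
*In particular, $\sup H(U\mid A)=\infty$.*
3. *If also $d_b\ge n+m$, the infimum of $R^2$ over these pairs is $0$. It is attained when $U$ is uniform.*

The pairs that prove the lower bounds are ReLU networks when $f$ is affine. Smoothing those in part 3 gives smooth pairs with bounded Lipschitz constants whose loss and $R^2$ are both arbitrarily small.

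| Networks | Bottleneck | Worst-case $H(U\mid A)$ |
|---|---|---|
| Smooth | $d_b\ge n$ | $\min\{m-1,\,2d_b-n-m\}\log L+O(1)$ |
| Lipschitz | $d_b=n$ | $\min\{m-1,\,n-m\}\log L+O(1)$ |
| Lipschitz | $d_b>n$ | $0$ for $L<\sqrt2$, and $\infty$ for $L>\sqrt2$ |

The robot experiments of Acartürk et al. use $m=n=6$ and $d_b\in\{8,12,16,32\}$. For these sizes, $\omega=4,5,5,5$, and part 3 of Theorem 2 applies to the last three.

**Comparison to existing block disentanglement results.** Kong et al. (2022), Li et al. (2023) and Liang et al. (2023) relate the true and learned latents by an invertible change of variables in matching dimension. Theorem 1 of Acartürk et al. also has $d_b=n$. Its proof takes $h\circ f$ to be a diffeomorphism of $\mathbb R^n$ *onto* itself, and with that hypothesis it is correct.

Perfect reconstruction, however, gives only injectivity. Take $d=3$, let $f$ be the coordinatewise sigmoid on $\mathbb R^3$, and apply (1) to its output, with the decoder of Appendix B.3. All stated hypotheses of their theorem hold for any rank-diverse interventions on an ancestrally closed block $\{1,2\}$, but $\phi$ is $M$-to-one almost everywhere. The surjectivity hypothesis therefore cannot be omitted. Theorems 1 and 2 quantify what is guaranteed without it.

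## 4 Restoring Identifiability: Sparsity Away from the Codes

In the constructions above, the decoder changes sheets in the gaps between codes, where (3) never evaluates it. We therefore impose the penalty in the gaps as well.

Let $\tilde\ell:\mathbb R^d\to\mathbb R^K$ be any locally Lipschitz map with $\tilde\ell(f(z))=\ell(u)$. The logits of optimal environment classifiers, which the existing pipeline already trains, play this role. For a compact box $\mathcal B\subset\mathbb R^{d_b}$ with nonempty interior that contains all codes, define

$$\mathcal P=\int_{\mathcal B}\big\|\partial_b(\tilde\ell\circ g)(a,b)\big\|\,da\,db.$$

**Theorem 3 (Block identifiability with unknown latent dimension; cf. Appendix B.6).** *Let $d_b\ge n$, and let $h,g$ be Lipschitz with perfect reconstruction and $\mathcal P=0$. Then $A=\phi(U)$ for a Lipschitz map $\phi$, and the following hold.*

1. *If $g(\mathcal B)\subseteq f(\mathcal Z)$, then $\phi$ is bi-Lipschitz.*
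2. *Suppose the environments consist of a rank-diverse family and one more, with mechanisms*
$$q_i(z_i\mid z_{{\rm pa}(i)})\propto e^{\vartheta_iz_i}\,p_i(z_i\mid z_{{\rm pa}(i)}),\qquad i\in\mathcal I.$$
*For all $\vartheta\in\mathbb R^m$ outside a null set that does not depend on $(h,g)$, we have $H(U\mid A)=0$ and $R^2=1$.*

*A pair satisfying all these requirements exists. With neither additional hypothesis, $R^2=0$ can occur.*

Part 1 needs no environments beyond rank diversity. Part 2 needs no condition on the range of the decoder, and the learner need not know $\vartheta$. Both use only an upper bound on $n$.

## 5 Concluding Remarks

Block score sparsity keeps nuisance variables out of the active code, but it does not keep the intervened state out of the nuisance code. We have determined how much can be hidden there, and shown that a penalty on the surrounding box, together with either of two conditions, reduces this amount to zero. Which minimizers gradient training selects remains open.

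## A Related Work and Limitations

**Shortcuts and local disentanglement.** Szabó et al. (2017) named the *shortcut problem*, in which an oversized part of a code absorbs the factor intended for another part. Following Mathieu et al. (2016), they address it by adversarial training on recombined codes, using weakly labeled pairs. Theorem 3 borrows the idea of constraining recombined codes, but uses unpaired interventional data.

Lachapelle et al. (2023) distinguish local from global disentanglement for additive decoders. Nelson et al. (2026) show that nearly isometric decoders give nearly rigid identifiability. Neither work quantifies the state hidden at zero loss. The rank argument in Proposition 1 adapts that of Li et al. (2023) and Acartürk et al. (2026).

**Geometric tools.** Lemma 2 is due to John (1968); we include a proof. Multiplicity bounds for maps of bounded length distortion go back to Martio and Väisälä (1988). Kauranen et al. (2019) prove a different $\sqrt2$ threshold, for the absence of branch points of such maps.

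Our constructions combine standard devices: a thickened torus, phase unwrapping, the packing of two signals into one coordinate (Shannon, 1949), and sawtooth networks (Telgarsky, 2016). Part 2 of Theorem 3 uses the principle that $m+1$ generic measurements are almost surely injective on an $m$-dimensional set (Barański et al., 2020).

**Limitations.**

- The results are population-level worst cases with known $m$ and exact scores or logits. They do not contradict the favorable experiments of Acartürk et al.
- Theorem 1 concerns exact minimizers. As noted after Theorem 2, smooth near-minimizers can be worse when $d_b>n$.
- We do not settle the endpoint $L=\sqrt2$, or the least distortion at which a smooth pair first loses information.
- We analyze the decoder-Jacobian penalty used in training. For $d_b>n$ it differs from a penalty based on the pseudoinverse of the encoder Jacobian.

## B Proofs

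Write $\nu=n-m$, $s=d_b-m$ and $\tau=(a,b)$. Constants $C$ depend only on $p,n,d_b$ and may change between occurrences. For upper bounds, we rescale the code so that $\Gamma=1$. An exact pair of distortion at most $L$ then satisfies

$$|z-z'|\le|\tau(z)-\tau(z')|\le L|z-z'|,\qquad \|G\|\le1\ \text{ a.e.}\tag{5}$$

### B.1 Proof of Proposition 1

Zero reconstruction loss and continuity give $g\circ\tau=f$ on $\mathcal Z$. By Rademacher's theorem and the chain rule, $GJ_\tau=I_n$ almost everywhere.

Split the rows of $G$ according to $(u,w)$ and its columns according to $(a,b)$. By (2), $J_g^\top D_X=G^\top D$, whose nuisance rows are $(J_\ell G_{ub})^\top$. Since $J_\ell$ has full column rank almost everywhere,

$$\text{the penalty vanishes}\iff G_{ub}=0\ \text{ a.e.}\tag{6}$$

The first $m$ rows of $GJ_\tau=I_n$ now read $G_{ua}\,\partial_ua=I_m$ and $G_{ua}\,\partial_wa=0$. So $G_{ua}$ is invertible and $\partial_wa=0$ almost everywhere. As $a$ is Lipschitz on a cube, $a=\phi(u)$. Since $\|G_{ua}\|\le1$,

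$$|J_\phi(u)v|\ge|v|\quad\text{for a.e. }u\text{ and all }v.\tag{7}$$

We show that, in the two stated cases, $\phi$ has $1$-Lipschitz local inverses at every interior point. For a smooth pair, (7) holds everywhere by continuity, and the inverse function theorem applies.

Suppose instead that $d_b=n$. By invariance of domain, $\Omega=\tau(\operatorname{int}\mathcal Z)$ is open. By (5), $\tau$ preserves null sets and $\tau^{-1}$ is $1$-Lipschitz on $\Omega$. Its Jacobian at $\tau(z)$ equals $G(z)$ almost everywhere.

By (6), on a small product of balls around any $\tau(u_0,w_0)\in\Omega$, the $u$-component of $\tau^{-1}$ is therefore a $1$-Lipschitz function $\sigma(a)$ of $a$ alone. Then $\phi\circ\sigma$ is the identity near $\phi(u_0)$, and $\sigma\circ\phi$ is the identity near $u_0$. ∎

### B.2 Upper bound in Theorem 1

**Lemma 1 (Packing).** *For any exact pair satisfying (5) and any $0<\epsilon\le1$, an $\epsilon$-separated subset $S$ of a fiber $\phi^{-1}(y)$ has at most $CL^s\epsilon^{\nu-s}$ points.*

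*Proof.* The grid $W=\epsilon\mathbb Z^\nu\cap[0,1]^\nu$ has at least $\epsilon^{-\nu}$ points. The points of $S\times W$ are $\epsilon$-separated and share the active code $y$. By (5), their nuisance codes are $\epsilon$-separated and lie in a ball of radius $L\sqrt n$ in $\mathbb R^s$. Hence $|S|\,\epsilon^{-\nu}\le C(L/\epsilon)^s$. ∎

For the rest of this subsection, the pair is smooth or $d_b=n$. Let $\delta(x)=\operatorname{dist}(x,\partial Q)$ be the *depth* of $x$. We use uniqueness of lifts: two continuous maps from a connected set into $\operatorname{int}Q$ coincide if they have the same composition with $\phi$ and agree at one point.

**Lemma 2 (Inverse branches).** *For each $x\in\operatorname{int}Q$, there is a continuous map $\sigma_x:B(\phi(x),\delta(x))\to\operatorname{int}Q$ with $\phi\circ\sigma_x=\mathrm{id}$. It satisfies $\sigma_x(\phi(x'))=x'$ whenever $|x'-x|<\delta(x)/L$.*

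*Proof.* Let $r$ be the largest radius for which a continuous inverse branch through $x$ exists on the open ball $B(\phi(x),r)$. The branch is locally $1$-Lipschitz, hence $1$-Lipschitz by convexity.

If $r<\delta(x)$, the branch extends to the closed ball with values in $\operatorname{int}Q$. At each boundary point, take the local inverse through the corresponding value, defined on a small ball centered there. It agrees with the branch on their common domain, by uniqueness of lifts. Two overlapping small balls meet inside the closed ball, so their inverses also agree. By compactness, the branch extends to a larger radius, a contradiction.

For the last claim, $\phi$ maps $B(x,\delta(x)/L)$ into $B(\phi(x),\delta(x))$. On the former ball, the identity and $\sigma_x\circ\phi$ are lifts of $\phi$ that agree at $x$. ∎

Fix $y$ and $0<\delta\le\frac12$. Let $S$ be the set of points of $\phi^{-1}(y)$ with depth at least $\delta$. We bound $|S|$ in two ways.

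*Storage bound.* By Lemma 2, $S$ is $(\delta/L)$-separated. Lemma 1 gives

$$|S|\le CL^{2s-\nu}\delta^{\nu-s},\qquad\text{where } 2s-\nu=2d_b-n-m.$$

*Boundary bound.* Fix a unit vector $v$. From each $u\in S$, lift the ray $t\mapsto y+tv$. Whenever the lift has depth at least $\delta$, Lemma 2 continues it for a further time $\delta/2$. It cannot keep this depth forever, because $\phi(Q)$ is bounded. So at some time $t_u\ge0$, it reaches a point $x_u$ of depth exactly $\delta$.

Suppose that $|x_u-x_{u'}|<\delta/L$, with $t_u\le t_{u'}$. Then
$$t_{u'}-t_u=|\phi(x_{u'})-\phi(x_u)|<\delta.$$
Continue the lift from $u$ up to time $t_{u'}$ using $\sigma_{x_u}$. By Lemma 2, it ends at $x_{u'}$. The lifts from $u$ and $u'$ thus share an endpoint, so they coincide and $u=u'$.

The points $x_u$ are therefore $(\delta/L)$-separated on the boundary of $[\delta,1-\delta]^m$. This gives $|S|\le C(L/\delta)^{m-1}$.

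Together, the two bounds give $|S|\le CL^\omega\delta^{-d_b}$.

Define the integer $T\ge1$ by $2^{-T}\le\delta(U)<2^{1-T}$. The density of $U$ is bounded, so $\Pr(T>t)\le C2^{-t}$. Hence $\mathbb ET$ and $H(T)$ are at most $C$. Given $(A,T)$, the variable $U$ takes at most $CL^\omega2^{d_bT}$ values. Therefore

$$H(U\mid A)\le H(T)+H(U\mid A,T)\le\omega\log L+C.$$

If $\omega=0$, then $m=1$ or $d_b=n=m$. In the first case, $\phi$ is a local homeomorphism of an interval and so is strictly monotone. In the second, $\phi=\tau$ is injective. ∎

### B.3 Lower bounds in Theorem 1

**Reduction to latent coordinates.** A *latent pair* consists of Lipschitz maps $\tau:\mathbb R^n\to\mathbb R^{d_b}$ and $\gamma:\mathbb R^{d_b}\to\mathbb R^n$ with two properties:

- $\gamma\circ\tau=\mathrm{id}$ on $\mathcal Z$.
- For almost every $z\in\mathcal Z$, $\gamma$ is differentiable at $\tau(z)$, and its $u$-component has zero derivative in $b$ there.

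Using a tubular neighborhood and cutoffs, fix smooth Lipschitz maps $F,P$ with $F=f$ near $\mathcal Z$ and $P\circ f=\mathrm{id}$ on $\mathcal Z$. If $f$ is affine, take them affine. Set $h=\tau\circ P$ and $g=F\circ\gamma$.

Then $G=J_\gamma\circ\tau$, so $(h,g)$ is exact by (6). Its distortion is at most $\operatorname{Lip}(\tau)\operatorname{Lip}(\gamma)$, and $\operatorname{Lip}(h)\operatorname{Lip}(g)$ is at most this product times a constant depending on $f$. The choice $\tau(z)=(z,0)$, with $\gamma$ the projection, has distortion $1$. So we may assume that $\omega\ge1$ and that $L$ is large.

**Encoder.** Let $\mathbb T=\mathbb R/\mathbb Z$. Iterating the map $(\theta,r)\mapsto e^r(\cos2\pi\theta,\sin2\pi\theta)$ gives a smooth open embedding $\mathcal E:\mathbb T^\omega\times\mathbb R\to\mathbb R^{\omega+1}$. Let $\mathrm{cl}:\mathbb R\to[-1,2]$ be smooth, Lipschitz and equal to the identity near $[0,1]$. For an integer $M\ge1$, set

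$$\phi(u)=\big(\mathcal E(Mu_1,\dots,Mu_\omega,\mathrm{cl}(u_{\omega+1})),\ u_{\omega+2},\dots,u_m\big).$$

This is possible because $\omega\le m-1$.

Each nuisance coordinate has the form $b_j=x_j+4y_j$, with a *fine* place $x_j$ and a *coarse* place $y_j$. Set $x_j=w_j$ for $j\le\nu$. This leaves $2s-\nu\ge\omega$ places, and we assign the indices $1,\dots,\omega$ to distinct ones. Index $i$ sets $x_j=u_i$ in a fine place, or $y_j=Mu_i$ in a coarse place. Unused places are $0$. The resulting $\tau$ is smooth and $CM$-Lipschitz.

**Decoder.** Choose a smooth $\rho:\mathbb R\to\mathbb R$ with $\rho(t+1)=\rho(t)+1$ and $\rho=0$ on $[-\frac13,\frac13]$. The function

$$\mathsf S(\theta,\xi)=\theta+\rho(\xi-\theta)$$

is well defined on $\mathbb T\times\mathbb R$ and has bounded first derivatives. Moreover,

$$y\equiv\theta\ (\mathrm{mod}\ 1),\quad|\xi-y|\le\tfrac14\quad\Longrightarrow\quad \mathsf S(\theta,\xi)=y,\quad\partial_\xi\mathsf S(\theta,\xi)=0.\tag{8}$$

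Where the first $\omega+1$ coordinates of $a$ lie in the image of $\mathcal E$, invert $\mathcal E$. This gives angles $\theta_1,\dots,\theta_\omega$, and $a$ also gives $u_{\omega+1},\dots,u_m$.

Set $\tilde y_j=\mathsf S(\theta_i,b_j/4)$ if coarse place $j$ holds index $i$, and $\tilde y_j=0$ if it is unused. Set $\tilde x_j=b_j-4\tilde y_j$. The remaining outputs are $\tilde w_j=\tilde x_j$ for $j\le\nu$ and

$$\tilde u_i=\begin{cases}\tilde y_j/M&\text{if $i$ is in coarse place $j$,}\\[2pt] \mathsf S(\theta_i,M\tilde x_j)/M&\text{if $i$ is in fine place $j$.}\end{cases}$$

At a code, $b_j/4-y_j=x_j/4\in[0,\frac14]$. So (8) gives $\tilde y_j=y_j$ and $\tilde x_j=x_j$, and then $\tilde u_i=u_i$ and $\partial_b\tilde u_i=0$. Over compact subsets of the image of $\mathcal E$, all outputs have derivatives bounded independently of $M$ and $b$.

Apply $\mathrm{cl}$ to each output. Then multiply by a fixed smooth cutoff in the first $\omega+1$ coordinates, compactly supported in the image of $\mathcal E$ and equal to $1$ near $\mathcal E(\mathbb T^\omega\times[0,1])$. Extending by zero gives a smooth $C$-Lipschitz map $\gamma$, and $(\tau,\gamma)$ is a latent pair of distortion at most $CM$.

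**Entropy.** Almost surely, the fiber of $\phi$ through $U$ consists of $M^\omega$ points, related by translations in $\frac1M\mathbb Z^\omega\times\{0\}$. Their conditional probabilities are proportional to the density $p_U$ of $U$, which is bounded above and below. Each is therefore at most $CM^{-\omega}$, and $H(U\mid A)\ge\omega\log M-C$. Taking $M=\lfloor L/C\rfloor$ completes the proof of (4).

**Predictability.** Use the same construction with only $u_1$ wound and $M=k^m$, $k\ge2$. Divide $Q$ into $M$ equal cubes with centers $o_j$. Shrink each about its center by the factor $1-1/k$, obtaining disjoint closed cubes $Q_j$. Let $R_1,\dots,R_M$ be the translates, in steps of $1/M$ along the first axis, of a closed cube inside $(0,1/M)\times(0,1)^{m-1}$.

There is a diffeomorphism $\Phi$ of $\mathbb R^m$, supported in $\operatorname{int}Q$, that maps each $Q_j$ onto $R_j$ by a dilation and translation. To obtain it, shrink the cubes, move them one at a time along paths avoiding the others, and expand them. Such paths exist because $m\ge2$. This isotopy of a compact set extends to a compactly supported ambient isotopy, by the isotopy extension theorem (Hirsch, 1976, Chapter 8).

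Precomposing $\tau$ with $\Phi\times\mathrm{id}$ and postcomposing $\gamma$ with its inverse gives another smooth latent pair, with active map $\phi\circ\Phi$.

Let $U'$ have density proportional to $p_U(o_j)$ on each $Q_j$, and zero elsewhere. Let $N$ be the index of its cube. As $k\to\infty$, the total variation distance $\eta_k$ between $U$ and $U'$ tends to zero.

Given $N$, the point $\Phi(U')$ is uniform on $R_N$. Since $\phi$ is periodic, $A'=\phi(\Phi(U'))$ is independent of $N$. Hence every predictor $\psi$ with values in $Q$ satisfies

$$\big(\mathbb E|U'-\psi(A')|^2\big)^{1/2}\ge\big(\mathbb E|o_N-\mathbb Eo_N|^2\big)^{1/2}-\sqrt m/k.$$

The right side tends to $(\mathbb E|U-\mathbb EU|^2)^{1/2}$. Replacing $U'$ by $U$ changes the mean squared error of $\psi$ by at most $m\eta_k$. Thus $R^2\to0$. ∎

### B.4 Proof of Corollary 1

Let the groups be $U_j$, of sizes $m_j$, with active codes $A_j$. The preceding upper bound uses only that the log-ratios depend on the block and have full rank. Applying it to each group gives

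$$H(U\mid A)\le\sum_jH(U_j\mid A_j)\le(m-c)\log L+C.$$

The pair also satisfies $G_{ub}=0$ for the union of the groups. This gives the bound $(2d_b-n-m)\log L+C$.

For the lower bound, choose $\omega_j\le m_j-1$ summing to $\omega$. Wind $\omega_j$ coordinates of group $j$ on a separate torus, and fill the nuisance places as before. Near a code, each wound output has the form $(\theta_i+\text{integer})/M$. So the outputs for group $j$ depend locally only on the active coordinates of group $j$, and every group's penalty vanishes. Almost every fiber has $M^\omega$ points, and the entropy estimate is unchanged. ∎

### B.5 Proof of Theorem 2

**Part 1.** Let the distortion be $L<\sqrt2$. By (5) and (7), almost everywhere,

$$|\partial_ub\,v|^2\le L^2|v|^2-|J_\phi v|^2\le(L^2-1)|v|^2.$$

Mollifying and using convexity of the cube shows that $b(\cdot,w)$ is $\sqrt{L^2-1}$-Lipschitz for every $w$. Applying (5) to $(u,w)$ and $(u',w)$ gives

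$$|\phi(u)-\phi(u')|^2\ge|u-u'|^2-|b(u,w)-b(u',w)|^2\ge(2-L^2)|u-u'|^2.$$

**Part 2, upper bound.** Choose one point of $\phi^{-1}(y)$ in each grid cell that it meets. Sort the cells by the parities of their indices. At least a $2^{-m}$ fraction of the chosen points lie in one class, and these are $(1/M)$-separated.

By Lemma 1, the fiber meets at most $CL^sM^{d_b-n}$ cells. It also meets at most $M^m$ cells. Taking logarithms gives the bound.

**Part 2, lower bound.** Choose $\mu>1$ with $\sqrt{1+\mu^2}\le L$, and let $M\ge2$. Encode a scalar $t\in[0,1]$ by

$$(a,b)=\big(\operatorname{dist}(t,\tfrac2M\mathbb Z),\ \mu t\big).$$

For $a\in[0,1/M]$ and $0\le j<M$, let $t_j(a)$ be the preimage of $a$ in $[j/M,(j+1)/M]$. Each $t_j$ is affine with slope $\pm1$. For $1\le j<M$, put $r_j=(t_j-t_{j-1})/2$. Then $t_j=j/M+r_j$ and $t_{j-1}=j/M-r_j$, so $r_j+r_{j+1}=1/M$. Define

$$\gamma_0(a,b)=t_0(a)+\sum_{j=1}^{M-1}\Big(r_j(a)+\operatorname{median}\big(-r_j(a),\ b-\mu j/M,\ r_j(a)\big)\Big),$$

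and extend it to all $a$ by clipping $a$ to $[0,1/M]$.

The intervals $I_j=[\mu j/M-r_j,\ \mu j/M+r_j]$ are disjoint because $\mu>1$. There are two cases:

- If $b\in I_j$, then $\gamma_0=j/M+b-\mu j/M$.
- If $b$ lies between $I_j$ and $I_{j+1}$, then $\gamma_0=t_j(a)$. This includes $j=0$, below $I_1$, and $j=M-1$, above $I_{M-1}$.

So $\gamma_0$ is continuous and piecewise affine, with gradients of norm at most $1$. It is therefore $1$-Lipschitz.

For $0<a<1/M$, all $r_j$ are positive. Since $\mu>1$, the value $b=\mu t_j(a)$ lies strictly between $I_j$ and $I_{j+1}$. Thus $\gamma_0$ returns $t$ and is locally independent of $b$ there. By continuity, it reconstructs every $t\in[0,1]$.

Let $r=\min\{m,d_b-n\}$. Fold each of $u_1,\dots,u_r$ in this way, using one spare coordinate for each. Copy the other latent coordinates and pad with zeros. This is a piecewise affine latent pair of distortion at most $\sqrt{1+\mu^2}$.

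Almost every fiber has $M^r$ points, in distinct grid cells, with conditional probabilities proportional to $p_U$. Hence $H([U]_M\mid A)\ge r\log M-C$.

**Part 3.** Now $r=m$, so almost every fiber has one point in each grid cell. Then $\mathbb E[U\mid A]$ is a ratio of Riemann sums for $\int u\,p_U$ and $\int p_U$. It converges uniformly to $\mathbb EU$, so $R^2\to0$.

If $U$ is uniform and $M=2$, each fiber is symmetric about the center of $Q$. Then $\mathbb E[U\mid A]=\mathbb EU$ and $R^2=0$. ∎

**Smoothing.** Fix $M$, rescale so that (3) is zero, and mollify $\tau$ and $\gamma$ with a symmetric kernel. Their Lipschitz constants do not increase. Symmetric mollification preserves affine functions. So, with probability tending to one as the radius shrinks, the code, the reconstruction and the decoder Jacobian are unchanged. All integrands are bounded, so the loss tends to zero. The law of $(U,A)$ converges in total variation, so $R^2$ converges too.

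### B.6 Proof of Theorem 3

Write $\mathcal B=\mathcal B_a\times\mathcal B_b$. Since $\tilde\ell\circ g$ is Lipschitz on $\mathcal B$ and $\mathcal P=0$, there is a Lipschitz map $\Psi$ with $\tilde\ell(g(a,b))=\Psi(a)$ on $\mathcal B$. Perfect reconstruction gives

$$\ell(u)=\Psi(a(z)).\tag{9}$$

Consider an interior point where $a$ is differentiable and $J_\ell$ has rank $m$. If $J_av=0$, then (9) gives $\ell(u+tv_u)-\ell(u)=o(t)$, so $v_u=0$. Thus $\ker J_a\subseteq\{0\}\times\mathbb R^\nu$. This kernel has dimension at least $\nu$, so equality holds. Hence $\partial_wa=0$ almost everywhere, and $a=\phi(u)$.

**Part 1.** Let $\gamma_u$ be the $u$-component of $f^{-1}\circ g$. It is Lipschitz on $\mathcal B$, and $\ell(\gamma_u(a,b))=\Psi(a)$.

If $u$ is interior and $J_\ell(u)$ has rank $m$, then $u$ is isolated in its $\ell$-fiber. The continuous map $b\mapsto\gamma_u(\phi(u),b)$ takes values in that fiber and attains $u$. Since $\mathcal B_b$ is connected, the map is constant.

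So, for any fixed $b_0\in\mathcal B_b$, the identity $\gamma_u(\phi(u),b_0)=u$ holds on a dense set, and by continuity on $Q$. Thus $\phi$ has a Lipschitz left inverse.

**Part 2.** Let $\ell^\circ$ collect the log-ratios of the rank-diverse family. By the area formula, with $\mathcal H^m$ denoting Hausdorff measure,

$$\int\#(\ell^\circ)^{-1}(y)\,d\mathcal H^m(y)=\int_Q\sqrt{\det(J_{\ell^\circ}^\top J_{\ell^\circ})}\,du<\infty.$$

The values with infinite fibers therefore form an $\mathcal H^m$-null set. Its preimage is Lebesgue null, by the same formula and rank diversity. So almost every $u$ lies in a finite fiber of $\ell^\circ$.

The added log-ratio is

$$\ell_\vartheta(u)=\sum_{i\in\mathcal I}\big(\vartheta_iu_i-\Lambda_i(\vartheta_i,u_{{\rm pa}(i)})\big),$$

where the log-normalizer $\Lambda_i$ is analytic in $\vartheta_i$ and vanishes at $\vartheta_i=0$.

For $u\ne u'$, let $i$ be the first index in a topological order at which they differ. Their parent values at $i$ agree. So on the $i$-th parameter axis, $\ell_\vartheta(u)-\ell_\vartheta(u')=\vartheta_i(u_i-u_i')$. The difference is thus a nonzero analytic function of $\vartheta$, and it vanishes only on a null set.

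The set of $(u,\vartheta)$ for which some $u'\ne u$ has the same value of $(\ell^\circ,\ell_\vartheta)$ is $\sigma$-compact, hence measurable. We have shown that almost every $u$-section is null. By Fubini's theorem, for almost every $\vartheta$, the vector $\ell(U)$ determines $U$ almost surely. By (9), so does $A$.

**Existence.** Take $\tau(z)=(z,0)$, $\mathcal B=[0,1]^{d_b}$ and $g(a,b)=F(a,b_1,\dots,b_\nu)$. Then $g(\mathcal B)=f(\mathcal Z)$ and $\tilde\ell\circ g=\ell(a)$ on $\mathcal B$.

**Failure without either hypothesis.** Take $n=m=K=1$, $d=d_b=2$, uniform $p$, and $f(u)=(u,0)$. Let $\ell(u)=(u-\frac12)^2-c_0$, with $c_0$ the normalizing constant, and set

$$\tilde\ell(x)=\big(|x_1-\tfrac12|+|x_2|\big)^2-c_0,\qquad h(x)=\big(|x_1-\tfrac12|,\ 2x_1-1\big),$$

$$g(a,b)=\big(\tfrac12+t,\ |a|-|t|\big),\qquad t=\operatorname{median}(-a,b,a).$$

Reconstruction is perfect. Also $\tilde\ell\circ g=a^2-c_0$, so $\mathcal P=0$. But $A=|U-\frac12|$, and hence $R^2=0$. ∎
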